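# A Short Proof of the Projection Theorem for Bregman Co-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central theorem of Bregman co-clustering (Banerjee et al., 2007) identifies two approximations of a data matrix. One has minimum Bregman information (MBI) among the matrices with prescribed summary statistics. The other is the best generalized additive model in the natural parameter space. We prove this theorem directly from the definition of a Legendre function, using one identity, a compactness argument and a one-line gradient bound. The proof needs no Lagrange multiplier theorem, convex conjugate, subdifferential or three-point identity. It covers all Legendre functions, measures and co-clustering bases, and it includes the existence and interiority of the MBI solution. The loss-in-information formula and the convergence of the co-clustering meta algorithm follow in a few lines.

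**Keywords:** co-clustering, Bregman divergences, Bregman information, projection theorem, Legendre functions

## 1. Introduction

A co-clustering partitions the rows and the columns of a matrix. In the framework of Banerjee et al. (2007), it is judged by how well the matrix can be rebuilt from certain row, column and block averages. The reconstruction is the matrix of minimum Bregman information that has those averages.

The main justification for this choice is their projection theorem (their Theorem 5 and Corollary 2). It says that the MBI solution is a Bregman projection in two senses at once: onto the matrices with the given averages, and onto the generalized additive models. The original proof takes optimal Lagrange multipliers, writes down first order conditions, and cancels two cross terms in a three-point identity. This presupposes that the minimum and the multipliers exist, and that the objective is differentiable at the minimum. Complete treatments obtain such facts from the general theory of Legendre functions (see Section 5). We show that this theory can be bypassed.

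### 1.1 Least Squares: A Motivating Example

Let $\mathcal L$ be the linear space of additive models, for instance the sums of a row effect, a column effect and a block effect. The matrices with the same row, column and block averages as $Z$ form the affine space $Z+\mathcal L^\perp$. At the point of least norm in this space, the gradient of the squared norm is orthogonal to $\mathcal L^\perp$. That point therefore lies in $\mathcal L$, and both projection properties follow.

For a general convex function, the difficulty is that the minimizer might lie on the boundary of the domain, where there is no gradient. We exclude this by approaching the minimizer along a feasible segment. On this segment the objective is at least its minimum value, and this alone keeps the entire gradient bounded.

### 1.2 Key Contributions

- We give a complete elementary proof of the projection theorem (Lemmas 1 and 2 and Theorem 1). The gradient bound (5) takes the place of the existence theory for multipliers and the boundary theory of Legendre functions.
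- We use only a regularity condition that is necessary for the conclusion, so the theorem is proved in every case in which it is true. For the remaining data we prove a limiting form (Theorem 3).
- We recover Theorems 4 and 6 and Lemmas 6 and 7 of Banerjee et al. (2007). No result of that paper is assumed.

### 1.3 Outline of the Paper and Notation

Section 2 gives the definitions, and Section 3 contains the whole proof. Section 4 treats the meta algorithm, Section 5 compares the proof with earlier ones, and Section 6 concludes. The appendices deal with degenerate data and with a point of interpretation. Upper case letters denote matrices viewed as random variables, and $\mathrm{int}$ denotes the interior of a set.

## 2. Preliminaries

In this section we recall the setting and express it in terms of a single linear subspace.

### 2.1 Bregman Divergences and Bregman Information

**Definition 1** A lower semicontinuous convex function $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ with domain $\mathcal S$ is of *Legendre type* if

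1. $\mathrm{int}(\mathcal S)$ is non-empty;
2. $\phi$ is strictly convex and differentiable on $\mathrm{int}(\mathcal S)$;
3. $\|\nabla\phi(z)\|\to\infty$ whenever $z\in\mathrm{int}(\mathcal S)$ tends to a boundary point of $\mathcal S$.

For $y\in\mathrm{int}(\mathcal S)$, the *Bregman divergence* is $d_\phi(x,y)=\phi(x)-\phi(y)-(x-y)^T\nabla\phi(y)$. The *Bregman information* of a random variable $X$ is $I_\phi(X)=E[d_\phi(X,E[X])]$.

A lower dimensional domain, such as a simplex, is handled by working in its affine hull.

**Example 1.A (I-Divergence)** For $\phi(z)=z\log z-z$, the domain is $[0,\infty)$, which contains its boundary point.

**Example 2.A (Squared Euclidean Distance)** For $\phi(z)=z^2$, the domain is $\mathbb R$ and condition 3 is vacuous.

### 2.2 Data Matrix

Fix a probability measure $w$ on the positions $(u,v)$ of an $m\times n$ matrix. A matrix is then a random variable. We identify random variables that agree almost surely, so positions of weight zero are discarded. The $\mathbb R^d$-valued random variables form a Euclidean space with inner product $\langle X,Y\rangle=E[X^TY]$.

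Put $\Phi(X)=E[\phi(X)]$, and let $\Omega$ be the set of $X$ whose entries all lie in $\mathrm{int}(\mathcal S)$. Since $\Phi$ is a finite sum with positive weights, it is again of Legendre type. The interior of its domain is $\Omega$, and $\nabla\Phi$ applies $\nabla\phi$ to each entry. For $Y\in\Omega$, write

$$D(X,Y)=E[d_\phi(X,Y)]=\Phi(X)-\Phi(Y)-\langle X-Y,\nabla\Phi(Y)\rangle. \tag{1}$$

A convex function lies above its tangent planes, so $D(X,Y)\ge0$. Equality forces $X=Y$. Otherwise the non-negative convex function $D(\cdot,Y)$ would vanish on a segment ending at $Y$, contrary to strict convexity near $Y$.

The data matrix $Z$ has entries in $\mathcal S$. We take $E[Z]\in\mathrm{int}(\mathcal S)$, as is needed for $I_\phi(Z)$ to be defined. We write $M$ for the constant matrix with value $E[Z]$.

### 2.3 Co-clustering Bases

A co-clustering and a co-clustering basis determine partitions $\mathcal G_1,\dots,\mathcal G_s$ of the positions, such as the partitions into rows, columns and blocks. We allow any $s\ge1$ partitions, which includes the six bases of Banerjee et al. (2007). Let

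$$\mathcal L=\{f_1+\dots+f_s : f_r \text{ is constant on each cell of } \mathcal G_r\}.$$

The constraint $E[X|\mathcal G_r]=E[Z|\mathcal G_r]$ says that $X-Z$ is orthogonal to every such $f_r$. The matrices that preserve the statistics and the generalized additive models are therefore, respectively,

$$\mathcal S_A=(Z+\mathcal L^\perp)\cap\mathrm{dom}(\Phi),\qquad \mathcal S_B=\{Y\in\Omega:\nabla\Phi(Y)\in\mathcal L\}. \tag{2}$$

Appendix B discusses the original notation for $\mathcal S_B$. Since $\mathcal L$ contains the constants, we have $M\in\mathcal S_B$. For the same reason every $X\in\mathcal S_A$ has mean $E[Z]$, so $I_\phi(X)=D(X,M)$ on $\mathcal S_A$.

**Definition 2** An *MBI solution* is a minimizer of $I_\phi$ on $\mathcal S_A$. The problem is *regular* if $\mathcal S_A\cap\Omega\ne\emptyset$.

Regularity is implicit in the original theorem, whose conclusion places the MBI solution in $\mathcal S_A\cap\mathcal S_B\subseteq\mathcal S_A\cap\Omega$. It holds automatically when $Z\in\Omega$.

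**Example 1.B (I-Divergence)** Here $\mathcal S_B$ consists of the positive multiplicative models. The data may contain zeros, and the problem is regular when some positive matrix has the same statistics. It is not regular when a preserved average is zero.

**Example 2.B (Squared Euclidean Distance)** Here $\mathcal S_B=\mathcal L$, and every problem is regular.

## 3. The Projection Theorem: Formulation and Analysis

We first show that the divergence splits on $\mathcal S_A\times\mathcal S_B$, and then that the two sets meet.

### 3.1 A Splitting Identity

For $Y\in\Omega$, let $T(Y)=\Phi(Y)+\langle Z-Y,\nabla\Phi(Y)\rangle$. This is the height at $Z$ of the plane tangent to $\Phi$ at $Y$.

**Lemma 1** *For all $X\in\mathcal S_A$ and $Y\in\mathcal S_B$,*

$$D(X,Y)=\Phi(X)-T(Y). \tag{3}$$

**Proof** By (2), $\langle X-Z,\nabla\Phi(Y)\rangle=0$. Substitute this in (1). ∎

### 3.2 The MBI Solution

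**Lemma 2** *The function $\Phi$ attains its minimum on $\mathcal S_A$. If the problem is regular, every minimizer belongs to $\mathcal S_B$.*

**Proof** On the sphere $\|X-M\|=1$, the function $D(\cdot,M)$ is lower semicontinuous and positive, so it is at least some $\delta>0$. It is convex and vanishes at $M$, so

$$D(X,M)\ge\delta\|X-M\|\quad\text{whenever }\|X-M\|\ge1. \tag{4}$$

Its sublevel sets are thus compact, and it attains a finite minimum on $Z+\mathcal L^\perp$. By (3), the same point minimizes $\Phi$ on $\mathcal S_A$.

Now let $\hat Z$ be any minimizer, and let $X\in\mathcal S_A\cap\Omega$. For $0<t<1$, the point $X_t=(1-t)\hat Z+tX$ lies in $\mathcal S_A\cap\Omega$. For every $H$,

$$\langle H,\nabla\Phi(X_t)\rangle\ \overset{(a)}{\le}\ \frac{\Phi(X_t+tH)-\Phi(X_t)}{t}\ \overset{(b)}{\le}\ \Phi(X+H)-\Phi(\hat Z). \tag{5}$$

Here (a) is the tangent inequality. Step (b) combines convexity, $\Phi(X_t+tH)\le(1-t)\Phi(\hat Z)+t\Phi(X+H)$, with minimality, $\Phi(X_t)\ge\Phi(\hat Z)$.

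The right side of (5) does not depend on $t$, and it is finite for small $H$. Taking $H=\pm\varepsilon e_i$, for an orthonormal basis $(e_i)$ and a small $\varepsilon>0$, shows that $\nabla\Phi(X_t)$ stays bounded as $t\to0$. By condition 3 of Definition 1, $\hat Z\in\Omega$. The derivative of $\Phi$ at the minimizer $\hat Z$ therefore vanishes in every direction of $\mathcal L^\perp$. In other words, $\nabla\Phi(\hat Z)\in\mathcal L$. ∎

### 3.3 Optimality of the MBI Solution

**Theorem 1 (Projection Theorem)** *A regular problem has a unique MBI solution $\hat Z$, and $\mathcal S_A\cap\mathcal S_B=\{\hat Z\}$. For all $X\in\mathcal S_A$ and $Y\in\mathcal S_B$,*

$$D(X,Y)=D(X,\hat Z)+D(\hat Z,Y). \tag{6}$$

*Moreover:*

*(a) for every $Y\in\mathcal S_B$, $\hat Z$ is the unique minimizer of $D(\cdot,Y)$ on $\mathcal S_A$;*

*(b) for every $X\in\mathcal S_A$, $\hat Z$ is the unique minimizer of $D(X,\cdot)$ on $\mathcal S_B$;*

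*(c) for every $X\in\mathcal S_A$, $D(X,\hat Z)=I_\phi(X)-I_\phi(\hat Z)$.*

**Proof** Lemma 2 gives a point $\hat Z\in\mathcal S_A\cap\mathcal S_B$. Since $D(\hat Z,\hat Z)=0$, identity (3) gives $T(\hat Z)=\Phi(\hat Z)$. Hence

$$\Phi(X)-T(Y)=[\Phi(X)-T(\hat Z)]+[\Phi(\hat Z)-T(Y)],$$

which is (6). Parts (a) and (b) follow because $D$ is positive between distinct points. Taking $Y=M$ in (6) gives (c) and shows that $\hat Z$ is the unique MBI solution. Taking $X=Y$ shows that the two sets have no other common point. ∎

This completes the proof. In the numbering of Banerjee et al. (2007), parts (a) and (b) are Theorem 5, and (6) is Lemma 7. With $X=Z$, parts (b) and (c) are Corollary 2 and Lemma 6.

Their Theorem 4, on Lagrange multipliers, is now a consequence. Given multipliers $\Lambda_{\mathcal G_r}$, put $F=-\sum_r\Lambda_{\mathcal G_r}/w_{\mathcal G_r}$, where $w_{\mathcal G_r}$ denotes the weight of a cell. Then $F$ ranges over $\mathcal L$, and the Lagrangian is $D(X,M)-\langle X-Z,F\rangle$. Its infimum over $X$ is at most its value $I_\phi(\hat Z)$ at $\hat Z$. By convexity, equality holds exactly when its gradient vanishes at $\hat Z$, that is, when

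$$\nabla\phi(\hat Z)=\nabla\phi(E[Z])-\sum_{r=1}^s\frac{\Lambda_{\mathcal G_r}}{w_{\mathcal G_r}}. \tag{7}$$

This equation is solvable because $\hat Z,M\in\mathcal S_B$. So optimal multipliers exist, and they are exactly the solutions of (7).

**Example 1.C (I-Divergence)** Let $Z$ be a joint distribution $p$ with positive row, column and block marginals, and let $w$ be uniform. The matrix $p(\hat x,\hat y)\,p(x|\hat x)\,p(y|\hat y)$ has the same marginals, and its logarithm is additive. It lies in $\mathcal S_A\cap\mathcal S_B$, so it is the MBI solution.

**Example 2.C (Squared Euclidean Distance)** The common point of $Z+\mathcal L^\perp$ and $\mathcal L$ is the orthogonal projection of $Z$ onto $\mathcal L$, and (6) is the theorem of Pythagoras.

## 4. The Meta Algorithm

We now deduce the convergence of the co-clustering algorithm of Banerjee et al. (2007, Theorem 6). Let $\rho$ and $\gamma$ be the row and column clusterings. In each of the six bases, the cell of $\mathcal G_r$ containing $(u,v)$ has a label $c_r(u,v)$ determined by $(u,\rho(u),v,\gamma(v))$. Attach a vector $\theta_r(c)$ to every possible label, and define a reconstruction by

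$$\nabla\phi(\tilde z_{uv})=\nabla\phi(E[Z])+\sum_{r=1}^s\theta_r(c_r(u,v)). \tag{8}$$

The $\theta_r$ play the role of the normalized multipliers $-\Lambda_{\mathcal G_r}/w_{\mathcal G_r}$. By strict convexity, (8) has at most one solution. Put

$$J(\rho,\gamma,\theta)=\sum_{u,v}w_{uv}\,d_\phi(z_{uv},\tilde z_{uv}),$$

where a term of positive weight is $+\infty$ if (8) has no solution. One round of the algorithm has three steps.

**Step A:** Choose $\theta$ so that (8) gives the MBI solution for $(\rho,\gamma)$. Unused labels receive arbitrary values.

**Step B:** Assign each row to a cluster that minimizes that row's contribution to $J$.

**Step C:** Do the same for each column.

Ties are resolved in favor of the current cluster, and the algorithm stops after a round in which nothing moves. By Theorem 1, Step A can be carried out exactly when the current problem is regular.

**Theorem 2** *Suppose that Step A can be carried out in every round, as it can when $Z\in\Omega$. Then $D(Z,\hat Z)$ strictly decreases in every round that changes the co-clustering, and the algorithm stops after finitely many rounds. At its output, $J$ cannot be lowered by changing any one of $\rho$, $\gamma$ and $\theta$.*

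**Proof** For fixed $(\rho,\gamma)$, the reconstructions with finite $J$ are the elements of $\mathcal S_B$. By Theorem 1(b), Step A minimizes $J$ over $\theta$, with value $D(Z,\hat Z)$. The contribution of row $u$ depends on $\rho$ only through $\rho(u)$, so Step B minimizes $J$ over $\rho$. Likewise, Step C minimizes $J$ over $\gamma$.

Every move strictly lowers $J$, and the next Step A does not raise it. Hence no co-clustering recurs after it has been left, and there are only finitely many co-clusterings. In the last round nothing moves, so all three minimality statements hold at the same triple. ∎

## 5. Related Work

The projection theorem is an instance of a classical duality, and our claim concerns only its proof. For relative entropy, the Pythagorean identity on linear families appears in Csiszár (1975), and Della Pietra et al. (1997) prove the duality without the Kuhn–Tucker theorem. The plan of minimizing over the linear family and differentiating along it comes from this literature. Della Pietra et al. (2001) extend the duality to Bregman divergences under additional hypotheses, and Bauschke (2003) gives a convex-analytic treatment.

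For general Legendre functions, the shortest complete route we know starts from the theorem that Bregman projections exist and are interior (Bauschke and Borwein, 1997). That theorem draws on the theory of Legendre functions, notably the infinite slope of such a function at the boundary (Rockafellar, 1970, Lemma 26.2). One then applies an optimality condition and the three-point identity. Kostic and Salzo (2021, Section 2.2) give a concise account, which quotes the existence theorem and uses Fenchel–Rockafellar duality for affine constraints. Table 1 lists what replaces each ingredient here.

| Step | Earlier proofs for Legendre functions | This paper |
|---|---|---|
| The minimum is attained | Coercivity of Bregman divergences | Proved directly in (4) |
| The minimizer is interior | The boundary slope theorem, or a multiplier theorem together with the absence of boundary subgradients | Inequality (5) |
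| The minimizer is additive | Optimal dual variables, or a variational inequality | Zero derivative along $\mathcal L^\perp$ |
| Both projection properties | Three-point identity and cancellation of cross terms | Identity (3) |

Table 1: Ingredients of the proof.

The closest precedent for (5) is a course note of Chambolle (2023). It starts from the same convexity bound and proves that there are no subgradients at boundary points. To apply that statement to a constrained minimizer, one must first produce a subgradient, which takes a multiplier or separation theorem. Inequality (5) needs a lower bound only along one feasible segment, and minimality supplies it. In effect, (5) is a direct proof of the part of Rockafellar's lemma that the projection theorem needs.

The growth estimate (4) is standard. Identity (3) is the Fenchel–Young form of the divergence, restricted to the constraint set and written without the conjugate. Rauh and Matúš (2020, Section 2) use the conjugate version, and Dymetman (2026) develops exponential families from a related identity for relative entropy. The argument of Section 4 is the alternating minimization argument of Banerjee et al. (2007). For the degenerate case treated in Appendix A, Csiszár and Matúš (2012) give a much more detailed theory for scalar integrands.

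## 6. Discussion

The projection theorem reduces to two facts: the divergence splits on $\mathcal S_A\times\mathcal S_B$, and the two sets meet. The first is a substitution. The second holds because the gradient stays bounded along a feasible segment from an interior point to a constrained minimizer. Optimal multipliers then come out of the theorem, and their existence does not have to be established beforehand.

The proof uses nothing about $\mathcal L$ except that it is a subspace containing the constants. It therefore applies unchanged to tensors, and to any linear statistics that determine the overall mean.

## Appendix A. Problems That Are Not Regular

Without regularity, $\mathcal S_A\cap\mathcal S_B$ is empty, so Theorem 1(b) cannot hold as stated. It remains true in a limiting sense.

**Theorem 3** *The following statements hold whether or not the problem is regular.*

*(a) MBI solutions exist. For every $Y\in\mathcal S_B$, they are exactly the minimizers of $D(\cdot,Y)$ on $\mathcal S_A$. The solution is unique if $\phi$ is strictly convex on all of $\mathcal S$, which is always the case for $d=1$.*

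*(b) Some sequence $Y_j\in\mathcal S_B$ converges to an MBI solution $\hat Z$ and satisfies, for every $X\in\mathcal S_A$,*

$$\lim_{j\to\infty}D(X,Y_j)=\inf_{Y\in\mathcal S_B}D(X,Y)=I_\phi(X)-I_\phi(\hat Z).$$

**Proof** By Lemma 1, the functions $D(\cdot,Y)$ with $Y\in\mathcal S_B$, including $I_\phi=D(\cdot,M)$, differ from $\Phi$ by constants on $\mathcal S_A$. Lemma 2 gives a minimizer, and strict convexity on $\mathcal S$ makes it unique. A convex function on an interval that is strictly convex in the interior is affine on no segment, so it is strictly convex throughout. This proves (a).

Let $\Phi_{\min}$ be the minimum of $\Phi$ on $\mathcal S_A$. By (3), $T\le\Phi_{\min}$ on $\mathcal S_B$. For $0<t<1$, apply Theorem 1 to the data $Z_t=(1-t)Z+tM\in\Omega$. This gives $Y_t\in\mathcal S_B$ with $Y_t-Z_t\in\mathcal L^\perp$. In particular $E[Y_t]=E[Z]$, so $\Phi(Y_t)-\Phi(M)=D(Y_t,M)\ge0$. Orthogonality and the tangent inequality give

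$$(1-t)\langle Z-Y_t,\nabla\Phi(Y_t)\rangle=t\langle Y_t-M,\nabla\Phi(Y_t)\rangle\ge t\,[\Phi(Y_t)-\Phi(M)]\ge0.$$

Therefore

$$\Phi(Y_t)\le T(Y_t)\le\Phi_{\min}. \tag{9}$$

It follows that $D(Y_t,M)\le\Phi_{\min}-\Phi(M)$, so the $Y_t$ are bounded by (4). Choose $t_j\to0$ such that $Y_j:=Y_{t_j}$ converges, say to $\hat Z$. Then $\hat Z\in Z+\mathcal L^\perp$, and lower semicontinuity gives

$$\Phi(\hat Z)\le\liminf_j\Phi(Y_j)\le\Phi_{\min}.$$

Thus $\hat Z$ is an MBI solution and both inequalities are equalities. By (9), $T(Y_j)\to\Phi_{\min}=\sup_{\mathcal S_B}T$. Part (b) now follows from (3). ∎

## Appendix B. The Definition of the Additive Models

Banerjee et al. (2007, Equation 21) write the summands of an additive model as $g_r(E[Z|\mathcal G_r])$ and describe the $g_r$ as arbitrary $\mathcal G_r$-measurable functions. In (2) we follow this description, so a summand may take any value on each cell. A narrower reading would force equal values on cells whose averages happen to coincide.

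The narrower reading defines a subset of $\mathcal S_B$. For that subset, Theorem 1 still gives (6) and part (a). It also gives part (b) whenever the subset contains $\hat Z$, which is the only case in which (b) can be true.

The subset need not contain $\hat Z$. Take $\phi(z)=z^2$, uniform weights, and

$$Z=\begin{pmatrix}1&1\\-1&-1\\0&2\end{pmatrix}=\begin{pmatrix}1&1\\-1&-1\\0&0\end{pmatrix}+\begin{pmatrix}0&0\\0&0\\0&2\end{pmatrix}.$$

Use the row clusters $\{1,2\}$ and $\{3\}$, put each column in its own cluster, and preserve the row and block averages. The display writes $Z$ as a row effect plus a block effect, so $\hat Z=Z$. Positions $(1,1)$ and $(3,1)$ both have row average $1$ and block average $0$, yet their entries differ. Hence $\hat Z$ is not a function of the numerical averages alone, and the theorem requires the reading used in (2).
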